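# Output Weights of Minimal Threshold Networks for Multi-Category Real-Valued Pattern Classification

Claude

*Autonomous unpublished manuscript*

**Keywords:** threshold networks, constructive learning, weight size, winner take all, lower bounds

## Abstract

The multi-category *Sequential* learning algorithm of Parekh, Yang, and Honavar builds a layer of $U$ hidden threshold neurons whose output weights have $O(U)$ bits. We show that no algorithm that always returns a smallest network can keep this guarantee, and we determine the best guarantee that it can keep. We consider networks with one hidden layer and no direct input-to-output connections, for a fixed number $N\ge2$ of real-valued attributes and a fixed number $M\ge2$ of categories. With independent outputs, integer output weights of $(\frac12-\frac1{2N})U\log_2U+O(U)$ bits always suffice. With winner take all outputs, $M-1$ times as many suffice. Both bounds are tight to within $O(U\log\log U)$ bits: there are training sets of $O(U^2)$ patterns, requiring at most $U$ hidden neurons, on which every network with the fewest hidden neurons needs this precision. The results hold with or without the parabolic projection of the patterns. The lower bounds do not apply to networks with more than the minimum number of hidden neurons.

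## 1 Introduction

The cost of realizing a network of threshold logic units (TLUs) in digital hardware depends on the number of neurons and on the number of bits per weight. Constructive learning algorithms try to minimize the first quantity. This paper determines how large the second can become when they succeed.

### 1.1 Weights of Threshold Logic Units

A TLU with $U$ bipolar inputs can always be realized with integer weights of $\frac12U\log_2U+O(U)$ bits [Muroga *et al.*, 1961]. Early examples needed $\Omega(U)$ bits [Myhill & Kautz, 1961]. The leading term of the upper bound was matched by [Håstad, 1994] for powers of two, and by [Alon & Vu, 1997] for all $U$. Weights of decision lists over Boolean inputs are studied in [Beigel, 1994; Podolskii & Proskurin, 2022].

These results allow any bipolar vector as an input. An output neuron is in a different situation when the patterns have $N$ real-valued attributes, since $U$ hidden neurons then produce only $O(U^N)$ distinct vectors. We know of no earlier superlinear lower bound on the number of bits for any fixed $N$.

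### 1.2 Constructive Learning Algorithms

The *Sequential* learning algorithm [Marchand *et al.*, 1990] was extended to $M$ categories and real-valued attributes in [Parekh *et al.*, 1997]. Theorem 6 of that paper gives output weights of magnitude at most $2^{U+1}$. The same weights work for independent outputs and for the *winner take all* (WTA) strategy. The paper also uses a parabolic projection, which appends the squared length of a pattern as an extra attribute.

Its stated aim is to find small networks, and its experiments include a case where WTA gives substantially smaller ones. This raises two questions. Could a better algorithm return a smallest network and keep the weights at $2^{O(U)}$? Would the two output strategies still need the same precision?

### 1.3 Results for Real-Valued Multi-Category Tasks

Both answers are negative, already for patterns in the plane. Put
$$\gamma=\frac12-\frac1{2N}.$$
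For fixed $N,M\ge2$, the worst-case number of bits per output weight is as follows.

| Output strategy | Sufficient for every hidden layer (Theorem 1) | Necessary for all minimal networks on some training set (Theorem 2) |
|---|---|---|
| Independent | $\gamma U\log_2U+O(U)$ | $\gamma U\log_2U-O(U\log\log U)$ |
| WTA | $(M-1)\gamma U\log_2U+O(U)$ | $(M-1)\gamma U\log_2U-O(U\log\log U)$ |

The number $\gamma$ is the exponent in the discrepancy of halfspaces [Alexander, 1990; Matoušek, 1999], and we borrow several tools from that subject. Lemma 1 is a variant of known bounds of Alexander and of [Chazelle, 1998]. The rounding in Lemma 2 follows [Matoušek *et al.*, 1993]. In addition, deriving labels from the signs of a linear relation follows [Alon & Vu, 1997]. Forcing hyperplanes through the decision boundary is a familiar device (see [Brightwell *et al.*, 1997]).

A large determinant does not by itself force large weights. The new step converts almost all of such a determinant into a forced ratio between two weights, using a vanishing fraction of additional neurons and no additional attributes. Under WTA the same hidden neurons can be used $M-1$ times in series.

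### 1.4 Notation

Number of attributes: $N\ge2$

Number of categories: $M\ge2$

Pattern: $\mathbf X=(X_1,\dots,X_N)$

Net input of a hidden neuron: $f(\mathbf X)=a_0+\sum_{l=1}^N a_lX_l+a_{N+1}\|\mathbf X\|^2$, with real coefficients

Output of hidden neuron $i$: $O_i=1$ (*active*) if $f_i\ge0$, and $O_i=-1$ otherwise

Net input of output neuron $j$: $n_j=W_{j,0}+\sum_iW_{j,i}O_i$

A hidden neuron is *plain* if $a_{N+1}=0$, that is, if it ignores the projection. With independent outputs, a pattern of category $j$ is correctly classified if $n_j\ge0$ and all other net inputs are negative. With WTA, $n_j$ must strictly exceed all other net inputs. Training sets are finite. A correct network is *minimal* if no correct network with the same output strategy has fewer hidden neurons.

A *score* is a function $s=b+\sum_i w(i)h_i$, where $h_i=(O_i+1)/2$. Logarithms have base 2, and implied constants depend only on $N$ and $M$. We use two published results.

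**Fact 1** [Chazelle & Welzl, 1989; Haussler, 1995; see Matoušek, 1999, Chapter 5]**:** Any $k$ points of $\mathbb R^N$ can be ordered so that every hidden neuron, plain or not, separates $O(k^{2\gamma})$ consecutive pairs.

**Fact 2** [Iwaniec, 1978]**:** There is an absolute constant $c$ such that, given any $\omega\ge1$ primes, every run of $c\omega^3$ consecutive integers contains one divisible by none of them.

By the Chinese remainder theorem, Fact 2 also lets us avoid one prescribed residue class modulo each prime.

Section 2 proves the upper bound. Section 3 constructs a linear system that forces a large ratio, and Section 4 realizes it in a hidden layer. Section 5 proves the lower bound. Section 6 discusses what remains open.

## 2 Upper Bound

**Theorem 1:**
Suppose a network with $U\ge2$ hidden neurons classifies a training set correctly. Without changing the hidden layer, its output weights can be replaced by integers of magnitude at most $2^{K\gamma U\log U+O(U)}$. Here $K=1$ for independent outputs and $K=M-1$ for WTA.

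**Proof:**
Consider one independent output neuron. After a small increase of its bias and a rescaling, its weight vector satisfies $P\mathbf W\ge\mathbf 1$, where $P$ has one row $\pm(1,O_1,\dots,O_U)$ per pattern. Let $D=U+1$ be the number of columns.

Keep a maximal independent set of columns and set the other weights to zero. The resulting polyhedron is nonempty and has a vertex. This vertex solves $P'\mathbf W=\mathbf 1$ for a nonsingular submatrix $P'$. Multiplying it by $|\det P'|\ge1$ gives an integer solution. By Cramer's rule, its entries are at most $D$ times the largest absolute value of a minor of $P$.

To bound a minor, group its rows by sign and order the patterns of each group as in Fact 1. Replace every row except the first of its group by its difference from the preceding row. The determinant keeps its absolute value. Each column now has $O(D^{2\gamma})$ nonzero entries, all of magnitude at most 2. Hadamard's inequality bounds the minor by $(O(D^\gamma))^D$. □

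### WTA Output Strategy

Subtract the weights of output $M$ from those of every output. This leaves $D=(M-1)(U+1)$ unknowns. After rescaling, a pattern of category $a$ imposes $n_a-n_j\ge1$ for every $j\ne a$. Group the rows of a minor by the pair $(a,j)$. There are fewer than $M^2$ groups, so the same argument bounds the minor by $(O(D^\gamma))^D$. This proves the WTA case.

## 3 Amplifier

Let $n$ be a sufficiently large integer, and put
$$k=\lfloor n^N/2\rfloor,\qquad r=\lceil\log^2k\rceil,\qquad Q=\lceil k^\gamma\log k\rceil .$$
For $\mathbf p,\mathbf q\in\mathbb R^N$ write $[\mathbf p,\mathbf q]=\sum_{l<N}p_lq_l+p_N+q_N$.

### 3.1 Basic Block

**Lemma 1:**
There are points $\mathbf p_1,\dots,\mathbf p_k,\mathbf q_1,\dots,\mathbf q_k\in\mathbb R^N$ with the following properties.

(a) No $[\mathbf p_j,\mathbf q_i]$ is zero. The matrix $A$, with $A_{ji}=1$ if $[\mathbf p_j,\mathbf q_i]>0$ and $A_{ji}=0$ otherwise, satisfies $\log|\det A|\ge\gamma k\log k-O(k)$.

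(b) In each of the two lists, the first coordinates are positive and strictly increasing.

(c) The last coordinates take only $O(n)$ distinct values.

The proof is in the appendix.

We use this configuration and its transpose alternately. For odd $t$ put $\mathbf p_{t,j}=\mathbf p_j$, $\mathbf q_{t,i}=\mathbf q_i$, and $A_t=A$. For even $t$ put $\mathbf p_{t,j}=\mathbf q_j$, $\mathbf q_{t,i}=\mathbf p_i$, and $A_t=A^{\mathsf T}$. Thus $\mathbf q_{t-1,j}=\mathbf p_{t,j}$. Let $L$ be the $k\times k$ matrix with ones on and below the diagonal and zeros above it.

### 3.2 Amplification Proof

**Lemma 2:**
There are integers $\Delta>0$ and $\nu$, a tridiagonal integer matrix $E$, vectors $\mathbf c_0,\dots,\mathbf c_r\in\mathbb Z^k$, and vectors $\mathbf y_0,\dots,\mathbf y_r\in\mathbb R^k$ such that, for each real $z$, the system
$$A_t\mathbf w_t+L\mathbf w_{t-1}+z\mathbf c_t=0\qquad(t=1,\dots,r),\tag{1}$$
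$$\mathbf w_0+E\mathbf w_r+z\mathbf c_0=0,\qquad \mu=w_{r,k}-\nu z\tag{2}$$
has the unique solution $\mathbf w_t=z\mathbf y_t$, $\mu=z/\Delta$. Moreover:

(a) $\log\Delta\ge\gamma rk\log k-O(rk)$.

(b) The entries of $\mathbf c_1,\dots,\mathbf c_r$ have magnitude at most $2Q$. The number $\nu$ and the entries of $E$ and $\mathbf c_0$ are $O(k^4)$.

(c) The entries of each $\mathbf y_t$ have magnitude greater than 2, and those of $L\mathbf y_t$ have magnitude at most $Q$.

**Proof:**
Put $T=(-L^{-1}A_1)\cdots(-L^{-1}A_r)$. Each factor has entries in $\{0,\pm1\}$. Hence $T$ has integer entries of magnitude at most $k^r$, and $|\det T|=|\det A|^r$.

*Choice of $E$.* We arrange that the leading principal minors $D_0=1,D_1,\dots,D_k$ of $T+E$ are nonzero, that consecutive ones are coprime, and that $|D_k|\ge|\det T|$. All entries of $E$ will have magnitude at most $k^4$. Every nonzero minor that arises therefore has $O(k\log^3k)$ prime factors.

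Start with $E=0$. At stage $j=1,\dots,k$, choose $a=E_{j,j-1}$, $a'=E_{j-1,j}$, and $e=E_{j,j}$ in this order. At stage 1 only $e$ is chosen. For $j\ge2$, expansion along the last row and column gives
$$D_j=eD_{j-1}+(u-aD_{j-2})a'+va+v',$$
where the integers $u,v,v'$ do not depend on $a,a',e$.

Choose $a$ so that $u-aD_{j-2}$ is coprime to $D_{j-1}$. Since $D_{j-2}$ and $D_{j-1}$ are coprime, this excludes one residue class modulo each prime factor of $D_{j-1}$. Next choose $a'$ so that $(u-aD_{j-2})a'+va+v'$ is coprime to $D_{j-1}$. This again excludes one class per prime. Finally choose $e$ so that $D_j\ne0$, which excludes at most one value.

By Fact 2, each choice can be made both in $[1,k^4]$ and in $[-k^4,-1]$. The full determinant $\det(T+E)$ is an affine function of the entry being chosen, whose previous value was zero. So one of the two options does not decrease its absolute value. We always take that option. Then $\Delta=|D_k|$ satisfies (a).

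*A solution modulo 1.* Let $\mathbf e_k$ be the last unit vector. The last entry of $(T+E)^{-1}\mathbf e_k$ is $D_{k-1}/D_k$. By coprimality there is an integer $\lambda$ for which the last entry of $\tilde{\mathbf y}_r=\lambda(T+E)^{-1}\mathbf e_k$ is congruent to $1/\Delta$ modulo 1. Define $\tilde{\mathbf y}_{t-1}=-L^{-1}A_t\tilde{\mathbf y}_t$. Then
$$A_t\tilde{\mathbf y}_t+L\tilde{\mathbf y}_{t-1}=0,\qquad \tilde{\mathbf y}_0+E\tilde{\mathbf y}_r=\lambda\mathbf e_k.\tag{3}$$

*Rounding.* Fix $t$. Every row of $A_t$ or $L$ is the indicator of a halfspace on the points $\mathbf q_{t,1},\dots,\mathbf q_{t,k}$. Temporarily reorder these points as in Fact 1, and let $\pi_i$ be the sum of the first $i$ entries of $\tilde{\mathbf y}_t$ in this order.

Choose independent random numbers $\pi_i'\in(-1,1)$ with mean zero and $\pi_i'\equiv\pi_i\pmod1$. To each $\pi_i'$ with odd $i$, add an independent, uniformly random $\pm4$. Put $\pi_0'=0$ and $y_{t,i}=\pi_i'-\pi_{i-1}'$. Then $\mathbf y_t\equiv\tilde{\mathbf y}_t\pmod1$ and $2<|y_{t,i}|<6$.

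The sum of the $y_{t,i}$ over a halfspace telescopes to a signed sum of $O(k^{2\gamma})$ distinct $\pi_i'$. By Hoeffding's inequality, its magnitude exceeds $Q$ with probability $\exp(-\Omega(\log^2k))$. Only $2k$ rows are involved. So some outcome bounds all entries of $A_t\mathbf y_t$ and $L\mathbf y_t$ by $Q$, which gives (c).

*Conclusion.* Put
$$\mathbf c_t=-A_t\mathbf y_t-L\mathbf y_{t-1}\quad(t\ge1),\qquad \mathbf c_0=-\mathbf y_0-E\mathbf y_r,\qquad \nu=y_{r,k}-1/\Delta.$$
These are integral by (3) and the choice of $\lambda$, and they satisfy (b). The stated solution satisfies (1) and (2). It is unique because, for $z=0$, the equations give $(T+E)\mathbf w_r=0$. □

## 4 Hidden Layer

We now realize the amplifier with plain neurons in $\mathbb R^N$. There will be $K$ groups of patterns, with $K$ as in Theorem 1. All groups share the neurons that carry $\mathbf w_0,\dots,\mathbf w_r$.

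For integer $t$ let
$$\ell_t(\mathbf X)=-\tfrac12\big(X_2-(2t+1)X_1+t(t+1)\big).$$
At the point $(j,j^2,0,\dots,0)$ this equals $-\frac12(j-t)(j-t-1)$.

For small $\varepsilon>0$ and $\mathbf p\in\mathbb R^N$, define the point $\mathbf X_t(\mathbf p)$ by
$$\ell_{t-1}=\varepsilon p_1,\qquad X_{l+1}=\varepsilon p_l\quad(2\le l<N),\qquad \ell_t=\varepsilon^2p_N .$$
It lies within $O(\varepsilon)$ of $(t,t^2,0,\dots,0)$, and we say that it belongs to *site* $t$. For $\mathbf q\in\mathbb R^N$ define the plain neuron
$$f_{t,\mathbf q}=\ell_t+\varepsilon\Big(q_1\ell_{t-1}+\sum_{2\le l<N}q_lX_{l+1}\Big)+\varepsilon^2q_N .$$
As $\varepsilon\to0$ with all other data fixed, substitution gives
$$f_{t,\mathbf q}(\mathbf X_j(\mathbf p))=\begin{cases}\varepsilon^2[\mathbf p,\mathbf q]&\text{if } j=t,\\ \varepsilon(p_1-q_1)+o(\varepsilon)&\text{if } j=t+1,\\ \text{a negative constant}+o(1)&\text{otherwise.}\end{cases}\tag{4}$$

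### 4.1 Multi-Category Construction

**1. Core patterns.** Fix a small $\eta>0$. For $1\le m\le K$, $1\le t\le r$, and $1\le j\le k$, put a pattern $\mathbf X_t(\mathbf p)$ in group $m$, and give it the *digit* $c_{t,j}$. Here $\mathbf p$ is obtained from $\mathbf p_{t,j}$ by adding $\eta$ to the first coordinate and a number in $(0,\eta)$ to the last. That number is an injective function of the pair $(m,c_{t,j})$.

Group $m$ also receives a *reference pattern* $\mathbf X_1(\eta,0,\dots,0,\alpha_m)$ with digit 0.

**2. Probes.** Let $\omega_{t,j}$ be the first coordinate of $\mathbf p_{t,j}$, with $\omega_{t,0}=0$. For $1\le t\le r$, $0\le j\le k$, and integers $|g|\le Q$, the *probe* $(t,j,g)$ is the point $\mathbf X_t(\omega_{t,j}+\eta,0,\dots,0,\alpha'_g)$.

Take $\eta$ small enough to preserve all signs in Lemma 1(a). Also take it smaller than all gaps $\omega_{t,j}-\omega_{t,j-1}$ and all gaps between distinct last coordinates in Lemma 1. Take the $\alpha_m$ and $\alpha'_g$ distinct and below all those last coordinates. Make them so negative that $[\mathbf p,\mathbf q_{t,i}]<0$ for all $i$ whenever $\mathbf X_t(\mathbf p)$ is a reference pattern or a probe.

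Call a value of $p_N$ that occurs at a site a *level*. Each site has $O(nQ)$ levels. A level either contains only probes, or contains only patterns of one group with one digit.

**3. Blocks and bands.** For $0\le t\le r$, *block* $t$ consists of the $k$ neurons $f_{t,\mathbf q_{t,i}}$. Their weights in a score form the vector $\mathbf w_t$.

Surround the levels at site $t$ by intervals $(a,a')$ with disjoint closures. For each interval add a *band*, consisting of the neurons $f_{t,(0,\dots,0,-a)}$ and $f_{t,(0,\dots,0,-a')}$. The weight of the first is the *height* of the band. The band is *balanced* if its two weights sum to zero.

Fix $\varepsilon$ so small that all these hyperplanes are distinct and that (4) determines all signs at the core patterns and probes. Both neurons of a band at site $t$ are active throughout site $t+1$. Hence, if all bands are balanced,
$$s=b+(\text{height of the point's band})+\begin{cases}(A_t\mathbf w_t+L\mathbf w_{t-1})_j&\text{at core pattern }(t,j),\\ 0&\text{at a reference pattern},\\ w_{t-1,1}+\dots+w_{t-1,j}&\text{at probe }(t,j,g).\end{cases}\tag{5}$$

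Let $B$ be a closed ball containing all points placed so far. Every later neuron is plain, has a hyperplane that misses $B$, and is inactive on $B$. Thus (5) remains valid.

**4. Terminals.** Add neurons $Y_m$ and $Z_m$, for $1\le m\le K$, in general position. Mark a point $J_1$ on the hyperplane of $Y_1$. For $m\ge2$, mark a point $J_m$ on the hyperplanes of both $Y_m$ and $Z_{m-1}$.

Marked points are called *junctions*. They lie outside $B$, and each lies only on the hyperplanes specified for it. A pattern *at* a junction is a point in a specified cell adjacent to it. We position these patterns only after all neurons have been added, and so close to the junction that no other hyperplane separates them from it.

**5. Equations.** For each $m$, let $\Sigma_m$ be the following system on the weights of a score:

- every band is balanced;
- each band of group $m$ has height equal to its digit times $w(Z_m)$;
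- equations (2) hold with $z=w(Z_m)$ and $\mu=w(Y_m)$.

By repeated doubling, rewrite $\Sigma_m$ with all coefficients equal to $\pm1$, allowing repeated terms. Each auxiliary unknown becomes the weight of a new neuron in general position.

We have $nQ=O(k^{3/4}\log k)$. By Lemma 2(b), the total number of terms is therefore
$$O(rnQ\log Q+k\log k)=O(k\log k).$$

**6. Wiring.** Consider an equation $\sum_i\sigma_iw(a_i)=0$ of $\Sigma_m$, where the $a_i$ are neurons and $\sigma_i=\pm1$. Choose a new junction $o$ outside $B$ and on no existing hyperplane.

For each term, add a neuron $a_i'$ whose hyperplane is generic among those that pass through $o$ and miss $B$. It contains no other existing junction. It meets the hyperplane of $a_i$ in a flat of codimension two that lies in no third hyperplane. Choose a junction on this flat. Place two patterns there, in opposite quadrants, so that their scores differ by $w(a_i')-\sigma_iw(a_i)$.

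Also place two patterns at $o$, one toward the center of $B$ and one in the opposite direction. Their scores differ by $\sum_iw(a_i')$. All junctions created for this equation *belong to* $\Sigma_m$.

**7. Isolators.** For each junction add an *isolator*. This is a pair of parallel hyperplanes with the junction strictly between them, whose closed slab misses $B$ and all other junctions. The difference of their $0/1$ outputs is 1 at this junction, and 0 on $B$ and at every other junction.

The construction has $rk+O(k\log k)$ neurons, with distinct hyperplanes. Let $S_m$ consist of the patterns of group $m$, including its reference pattern, and the patterns at the junctions of $\Sigma_m$.

### 4.2 Correctness Proof

**Lemma 3:**
For each $m$ the following hold.

(a) Every score that vanishes on $S_m$ satisfies $w(Z_m)=\Delta\,w(Y_m)$.

(b) Prescribe $w(Z_m)$, the weights of $Y_l$ and $Z_l$ for $l\ne m$, and the heights of the bands outside group $m$. Some score with these values vanishes on $S_m$ and has bias 0, balanced bands, and $\mathbf w_t=w(Z_m)\mathbf y_t$. At each junction not belonging to $\Sigma_m$, it can be shifted by any constant without affecting the other patterns or the probes.

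(c) There are a set $S_m'\subseteq S_m$ and nonzero numbers $\theta_{\mathbf X}$ such that every score satisfies
$$w(Z_m)-\Delta\,w(Y_m)=\sum_{\mathbf X\in S_m'}\theta_{\mathbf X}\,s(\mathbf X).\tag{6}$$
Some score takes the value $\theta_{\mathbf X}$ at every $\mathbf X\in S_m'$. Identity (6) remains valid after adding neurons that are inactive on $B$ and whose hyperplanes contain no junction.

**Proof:**
(a) The differences in step 6 vanish, so the weights satisfy $\Sigma_m$. By (5), the reference pattern gives $b=0$, and the other patterns of group $m$ give (1). Now apply Lemma 2.

(b) Set $b=0$ and $\mathbf w_t=w(Z_m)\mathbf y_t$. Define $w(Y_m)$, the remaining band weights, and the auxiliary unknowns by $\Sigma_m$. In the wiring of $\Sigma_m$ set $w(a_i')=\sigma_iw(a_i)$. Give all unspecified neurons weight zero.

By Lemma 2 and (5), this score vanishes on group $m$. It is constant at each junction of $\Sigma_m$, and the isolators cancel these constants. The remaining isolators provide the stated shifts.

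(c) By (a), the left side of (6) lies in the span of the functionals $s\mapsto s(\mathbf X)$, $\mathbf X\in S_m$. Expand it in a basis chosen among them and discard the terms with zero coefficient. The remaining functionals are independent, so they can be given any values.

An added neuron of the stated kind contributes zero on $B$ and a constant at each junction. On $S_m$ its contribution therefore equals a combination of isolators. Both sides of (6) vanish on such a combination. □

## 5 Lower Bound

Given scores $s^1,\dots,s^K$, put $s^{K+1}=0$. We say that the scores *assign* label $j$ to a point if $s^j$ is the strict maximum there. A hidden layer is *faithful* on a labeled set if patterns with different labels produce different hidden outputs.

### 5.1 Forcing the Hidden Layer

**Lemma 4:**
Let $S$ be a labeled set of $O(rk)$ patterns from the groups and junctions. Suppose that scores $s^1,\dots,s^K$ assign these labels. Suppose also that, for all $1\le t\le r$ and $1\le j\le k$, they assign different labels to the probes $(t,j-1,g)$ and $(t,j,g)$ for some $g$.

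Then the hidden layer can be extended, by plain neurons of the kind allowed in Lemma 3(c), to a total of $U'=rk+O(k\log k)$ neurons. The set $S$ can be extended to a labeled set $S^+$ of $O(U'^2)$ patterns so that:

(a) Some scores on the extended layer assign the labels of $S^+$.

(b) Every layer of at most $U'$ neurons, plain or not, that is faithful on $S^+$ has exactly $U'$ neurons. On $S$ it agrees with the extended layer, up to reordering neurons and negating their outputs.

**Proof:**
Perturb the scores slightly, keeping the given labels, so that no cell has a tie and every neuron has nonzero weight in $s^1$.

Call a neuron *exposed* at a point $o$ if $o$ lies on its hyperplane and on no other, and the two cells meeting at $o$ have different labels. The probes $(t,j-1,g)$ and $(t,j,g)$ differ only in neuron $j$ of block $t-1$. So every neuron of blocks $0,\dots,r-1$ is exposed at a point of $B$.

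Treat the other $O(k\log k)$ neurons in turn. On the hyperplane of the current neuron, choose a point $o$ outside $B$ that is not a junction and lies on no other hyperplane. If the neuron is exposed at $o$, nothing is needed.

Otherwise add a thin isolator around $o$ that is not parallel to this hyperplane. Make its slab miss $B$, all junctions, and all earlier points of exposure. Give its two neurons opposite weights, so that the scores change only inside the slab. Choose these weights, avoiding ties, so that near $o$ the score $s^1$ changes sign across the hyperplane and $s^2,\dots,s^K$ are negative. The current neuron is now exposed.

Just outside the slab, the two sides of the hyperplane still have a common label. It differs from at least one of the two labels inside. Hence both new neurons are exposed as well. At the end all $U'$ neurons are exposed, and we fix the positions of the junction patterns.

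On a hyperplane, the functions $a_0+\sum_l a_lX_l+a_{N+1}\|\mathbf X\|^2$ form a space of dimension $N+1$. For each neuron, choose $NU'+1$ generic points of its hyperplane near its point of exposure. Any such function that vanishes at $N+1$ of these points then vanishes on the whole hyperplane. For each point, add two patterns at distance $\delta$ from it, on opposite sides of the hyperplane, and label them by the scores. For small $\delta$ the two labels differ. This defines $S^+$ and gives (a).

Suppose that (b) fails for a sequence $\delta\to0$. A faithful layer separates every added pair. So, for each of our hyperplanes, one of its at most $U'$ neurons separates $N+1$ of the corresponding pairs. Normalize the coefficient vectors of these neurons. Pass to a subsequence on which the choices of neurons and pairs are constant and the coefficient vectors converge.

Each limit vanishes on the corresponding hyperplane. That hyperplane contains a line, so the limit has $a_{N+1}=0$. It is therefore a nonzero multiple of the net input of our neuron. Distinct hyperplanes give distinct limits, so the layer has exactly $U'$ neurons. No pattern of $S$ lies on one of our hyperplanes, so for small $\delta$ the outputs agree on $S$ up to sign. This contradicts the failure of (b). □

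### 5.2 Lower Bound Proof

**Theorem 2:**
Fix $N,M\ge2$ and an output strategy. Let $K=1$ for independent outputs and $K=M-1$ for WTA. For every sufficiently large $U$ there is a training set of $O(U^2)$ patterns in $\mathbb R^N$, using $K+1$ of the categories, such that:

(a) It has a minimal network with at most $U$ hidden neurons, all of them plain.

(b) Every minimal network for it with integer output weights has an output weight of magnitude at least $2^{K\gamma U\log U-O(U\log\log U)}$.

**Proof:**
Choose $n$ as large as possible subject to the bound $rk+O(k\log k)$ of Lemma 4 being at most $U$. Then $rk=U(1-O(1/\log U))$ and $\log k=\log U-O(\log\log U)$. By Lemma 2(a),
$$\log\Delta\ge\gamma U\log U-O(U\log\log U).\tag{7}$$

Consider independent outputs first, so that $K=1$. Give $\mathbf X\in S_1'$ label 1 if $\theta_{\mathbf X}>0$, and label 2 otherwise. Place two patterns at $J_1$, with label 1 where $Y_1$ is active and label 2 where it is inactive. Call the resulting labeled set $S$.

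We check the hypotheses of Lemma 4. Take the score of Lemma 3(b) with $w(Z_1)=4\Delta$, so that $w(Y_1)=4$. Give the probe level $\alpha'_g$ at every site the height $4\Delta g$. Shift the score at $J_1$ so that its two values there are $\pm2$.

By (5), its value at probe $(t,j,g)$ is
$$4\Delta\,(g+y_{t-1,1}+\dots+y_{t-1,j}).$$
By Lemma 2(c), consecutive partial sums lie in $[-Q,Q]$ and differ by more than 2. So for each $t$ and $j\ge1$, some $g$ gives strictly opposite signs at $j-1$ and $j$.

Now add a small positive multiple of the score in Lemma 3(c). This keeps all strict signs and produces the required signs on $S_1'$.

Lemma 4 gives a training set $S^+$ and a score $s^1$ that assigns its labels. Use $s^1$ and $-s^1$ as the first two net inputs, and $-1$ for the others. This network is correct. The hidden layer of every correct network is faithful, so by Lemma 4(b) this network is minimal.

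Take any minimal network with integer output weights. By Lemma 4(b), its net input $n_1$ agrees on $S$ with a score on our layer whose weights are the integers $\pm2W_{1,i}$. The patterns at $J_1$ give $w(Y_1)\ge1$. Every term on the right side of (6) is nonnegative, so $w(Z_1)\ge\Delta$. Some output weight therefore has magnitude at least $\Delta/2$, and (7) applies. □

### WTA Output Strategy

Let $K=M-1$. Give $\mathbf X\in S_m'$ label $m$ if $\theta_{\mathbf X}>0$, and label $M$ otherwise. At $J_1$ use label 1 where $Y_1$ is active and label $M$ where it is inactive. For $m\ge2$, place three patterns at $J_m$ as in the table below. Its last two columns describe the scores that we construct next, where $\zeta=(4\Delta)^{m-1}$.

| Pattern | $Y_m$ | $Z_{m-1}$ | Label | $s^m$ | $s^{m-1}$ |
|---|---|---|---|---|---|
| $\mathbf X^a$ | active | active | $m$ | $3\zeta$ | $2\zeta$ |
| $\mathbf X^b$ | inactive | active | $M$ | $-\zeta$ | $-2\zeta$ |
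| $\mathbf X^c$ | active | inactive | $m-1$ | $-\zeta$ | $\zeta$ |

Write $w^m$ for the weights of $s^m$. Apply Lemma 3(b) with $w^m(Z_m)=(4\Delta)^m$ for each $m$. At $J_m$ this gives $w^m(Y_m)=4\zeta$ and $w^{m-1}(Z_{m-1})=\zeta$. Also prescribe $w^m(Z_{m-1})=w^{m-1}(Y_m)=4\zeta$. Suitable shifts at $J_m$ then produce the values in the table.

For $s^1$, treat $J_1$ and the probe levels as before. In every score, make all remaining free heights very negative, and then do the same for all remaining free shifts. Thus $s^m$ is negative on $S_l$ for $l\ne m$, and at every $J_l$ where its values have not been specified. For $m\ge2$ it is also negative at all probes.

Finally, add to each $s^m$ a small positive multiple of the score in Lemma 3(c). These scores satisfy the hypotheses of Lemma 4. We obtain a training set $S^+$ and a minimal WTA network for it with plain hidden neurons.

Now take any minimal WTA network for $S^+$ with integer output weights, and put $s^m=n_m-n_M$. By Lemma 4(b), on the patterns labeled above these are scores on our layer, with integer weights $\pm2(W_{m,i}-W_{M,i})$. The patterns at $J_1$ and identity (6) give
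$$w^1(Y_1)\ge1,\qquad w^m(Z_m)\ge\Delta\,w^m(Y_m).$$
At $J_m$, the labels imply $s^m(\mathbf X^a)>s^{m-1}(\mathbf X^a)$, $s^m(\mathbf X^b)<0$, and $s^{m-1}(\mathbf X^c)>0$. Therefore
$$w^m(Y_m)=s^m(\mathbf X^a)-s^m(\mathbf X^b)>s^{m-1}(\mathbf X^a)-s^{m-1}(\mathbf X^c)=w^{m-1}(Z_{m-1}).$$
By induction, $w^{M-1}(Z_{M-1})\ge\Delta^{M-1}$. Some output weight thus has magnitude at least $\Delta^{M-1}/4$. Together with (7), this proves the WTA case.

## 6 Summary and Discussion

For fixed $N,M\ge2$, we have determined the leading term of the worst-case output precision of minimal networks with one hidden layer. In the plane it is $\frac14U\log U$ bits with independent outputs and $\frac{M-1}4U\log U$ bits with WTA. As $N$ grows, the constant for independent outputs approaches Håstad's value $\frac12$. The $O(U)$-bit weights of *Sequential* learning therefore cannot be combined with a guarantee of minimality, whatever algorithm trains the hidden neurons.

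Integrality enters the lower bound only through $w(Y_1)\ge1$. The bound therefore also holds for real output weights that classify every pattern with margin 1.

Several questions remain open.

1. Theorem 2 concerns networks of exactly the minimum size. We do not know how quickly the required precision falls as more hidden neurons are allowed.
2. The *Upstart* and *Perceptron Cascade* networks have additional connections, including direct ones from the inputs to the outputs. Our theorems do not cover them.
3. The two bounds differ by $O(U\log\log U)$ bits. This loss comes from dividing the hidden layer into about $\log^2U$ blocks, and it may be avoidable.

## A Appendix

### A.1 Proof of Lemma 1

Consider the $G=n^N$ grid points $(\mathbf u,\alpha)\in\{1,\dots,n\}^{N-1}\times\{1,\dots,n\}$. For $\mathbf v\in[0,1]^{N-1}$ and real $\beta$, let $\mathbf h_{\mathbf v,\beta}\in\{0,1\}^G$ indicate the points with $\mathbf u\cdot\mathbf v+\alpha+\beta>0$. Put $\mathbf g_{\mathbf v,\beta}=\mathbf h_{\mathbf v,\beta+1/3}-\mathbf h_{\mathbf v,\beta}$. This vector vanishes unless $\beta\in I=[-Nn-1,0]$.

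For $\mathbf a\in\mathbb R^G$ let $\hat a(\boldsymbol\tau,\xi)=\sum a(\mathbf u,\alpha)e^{2\pi i(\mathbf u\cdot\boldsymbol\tau+\alpha\xi)}$. Plancherel's theorem gives
$$\int_I(\mathbf a\cdot\mathbf g_{\mathbf v,\beta})^2\,d\beta=\int_{\mathbb R}\Big(\frac{\sin(\pi\xi/3)}{\pi\xi}\Big)^2|\hat a(\xi\mathbf v,\xi)|^2\,d\xi .$$
On $1\le\xi\le2$ the first factor is at least $1/64$. Integrate over $\mathbf v$, substitute $\boldsymbol\tau=\xi\mathbf v$, and keep only $\boldsymbol\tau\in[0,1]^{N-1}$. Parseval's identity yields
$$\iint(\mathbf a\cdot\mathbf g_{\mathbf v,\beta})^2\,d\beta\,d\mathbf v\ge c_*\|\mathbf a\|^2,\qquad c_*=2^{-N-5}.$$
Let $\Pi$ be the orthogonal projection onto a subspace of dimension at least $G/2$. Summing over an orthonormal basis of that subspace gives $\iint\|\Pi\mathbf g\|^2\ge c_*G/2$.

Round both offsets $\beta$ and $\beta+1/3$ down to multiples of $1/\Gamma$, where $\Gamma=32/c_*$. Call the resulting difference $\bar{\mathbf g}$. Each rounding changes a given entry on a set of $\beta$ of measure at most $1/\Gamma$. Hence $\iint\|\mathbf g-\bar{\mathbf g}\|^2\le4G/\Gamma=c_*G/8$, and the triangle inequality gives $\iint\|\Pi\bar{\mathbf g}\|^2\ge c_*G/8$.

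The domain of integration has measure $Nn+1$, and $\bar{\mathbf g}$ is a difference of two vectors $\mathbf h$. So some $\mathbf h_{\mathbf v,\beta}$, with $\beta\in\Gamma^{-1}\mathbb Z\cap[-Nn-1,1]$, satisfies $\|\Pi\mathbf h_{\mathbf v,\beta}\|^2\ge c'n^{N-1}$ for a constant $c'>0$.

Apply this $k$ times, each time projecting onto the orthogonal complement of the vectors already chosen. The resulting $k$ vectors have Gram determinant at least $(c'n^{N-1})^k$. By the Cauchy–Binet formula, their restriction to some $k$ grid points is a matrix $A$ with
$$(\det A)^2\ge2^{-G}(c'n^{N-1})^k .$$
This is the bound in (a). Let the $\mathbf p_j$ be these grid points, and let the $\mathbf q_i$ be the chosen pairs $(\mathbf v,\beta)$.

Decrease all the $\beta$ by one small common amount. This removes zero values of $[\mathbf p_j,\mathbf q_i]$ without changing $A$. Then perturb the first coordinates to make them positive and distinct, and sort both lists. This gives (b). The last coordinates still take $O(n)$ values, which gives (c). □
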